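# MODEL-AGNOSTIC WATERMARKING USING ENTANGLED KEYS: FROM EXPONENTIALLY SMALL TO ZERO TYPE II ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the key may depend on the model, a distortion-free watermark with Type I error $\alpha$ can have zero Type II error at min-entropy $\ln(1/\alpha)$. Model-agnostic keys are known to cost more. Error $\beta$ takes about $\ln\ln(1/\beta)$ further nats, and error zero takes almost the full entropy $\ln m$ of an output space of size $m$. We show that these costs belong to classical keys. Suppose the provider and detector share an entangled state, fixed independently of the model, and exchange no message. Then Type II error **exactly zero** is attainable at min-entropy $\ln(1/\alpha)+O(\ln\ln(\alpha^{-1}\ln m))$, whose leading term is optimal. Min-entropy $2\ln(1/\alpha)+O(1)$ suffices for every $\beta>0$ and every $m$.

We also prove three limits. In an explicit range, a key of dimension $D$ multiplies the error exponent by $\Theta(D)$. For small $\alpha$ and large $m$, the minimax loss falls from $1/e$ to between $0.126$ and $0.280$. Token-by-token samplers still need $\Omega(h^{-2})$ tokens at min-entropy $h$ per token. All results concern one unedited output per key. The constructions use the whole output distribution and are not claimed to be efficient.

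| Quantity | Classical key | Entangled key, upper bound | Entangled key, lower bound |
|---|---|---|---|
| Min-entropy for error $0$ | $\ln m$ | $\ln\frac1\alpha+\frac72\ln\ln\frac{\ln m}{\alpha}$ | $\ln\frac1\alpha$ |
| Min-entropy for error $\beta$ | $\ln\frac1\alpha+\ln\ln\frac1\beta$ | $\ln\frac1\alpha+\min\{\frac72\ln\ln\ln\frac1\beta,\ \ln\frac1\alpha\}$ | $\ln\frac1\alpha$ |
| Error at min-entropy $\ln k$, key dimension $D$ | $e^{-\Theta(\alpha k)}$ | $e^{-\Omega(D\alpha k)}$ | $e^{-O(D\alpha k)}$ |
| Minimax Type II loss | $1/e$ | $0.280$ | $0.126$ |

Table 1: **Summary of the bounds.** Rows 1 and 2 omit additive constants and assume $\alpha\le1/8$, $\beta\le1/16$ and large $m$. Row 3 holds in the range of Theorem 2.3. Row 4 is for integer $1/\alpha\to\infty$ with $\alpha^2m\to\infty$.

## 1 INTRODUCTION

A statistical watermark correlates the output of a language model with a key held by a detector. The provider must produce a text $X$ whose law is exactly the model distribution $\rho$, on a finite set $\Omega$ of size $m$. The detector should flag $X$, while flagging any text independent of the key with probability at most $\alpha$.

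The paper *Watermarking using Semantic-aware Speculative Sampling: from Theory to Practice*, cited here as [SEAL], determines the limits of this task (see also Huang et al., 2023). If the key may depend on $\rho$, the optimal Type II error is

$$\chi_\alpha(\rho)=\sum_x(\rho(x)-\alpha)_+,$$

which vanishes at min-entropy $\ln(1/\alpha)$. A watermark is *model-agnostic* if its key and detector do not depend on $\rho$. Over models of min-entropy at least $\ln k\ge\ln(1/\alpha)$, with $k$ and $\alpha m$ integers, the minimax agnostic error is

$$\binom{m-\alpha m}{k}\Big/\binom mk\ \xrightarrow[m\to\infty]{}\ (1-\alpha)^k \tag{1}$$

[SEAL, Theorem C.8]. This formula accounts for the loss of $1/e$ relative to $\chi_\alpha$, and for the $\ln\ln(1/\beta)$ term in the non-i.i.d. token bound [SEAL, Theorems C.6 and C.14]. It is zero only when $k>(1-\alpha)m$, that is, when the model is nearly uniform over all texts.

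Formula (1) is exact, so it can be improved only by changing an assumption. Its proof uses one that is separate from agnosticism: the key fixes the detector's verdict on all texts at once. The bound $\chi_\alpha$ does not use this assumption. A quantum key separates the two, because it can be prepared with no knowledge of the model and tested by incompatible measurements for different texts. This raises three questions.

*Q1: Does ignorance of the model, by itself, force missed detections?*

*Q2: Must the number of tokens grow as the Type II error tends to zero?*

*Q3: Which limits hold even for quantum keys?*

We answer them as follows.

1. We construct an agnostic watermark with an entangled key that detects every output of sufficient empirical entropy with certainty. The threshold exceeds the model-aware one by $\frac72\ln\ln(\alpha^{-1}\ln m)+O(1)$ nats. The main tool is a frame of redundancy at most four that can be reweighted into a tight frame after any prescribed number of erasures.
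2. A second construction, based on free groups, reaches every $\beta>0$ at entropy $2\ln(1/\alpha)+O(1)$, uniformly in $m$.
3. We determine the error exponent for keys of small dimension up to constants. We also show that the minimax loss stays positive, and that the $h^{-2}$ barrier for token-by-token sampling survives unlimited entanglement.

### 1.1 Related works

The closest results are those of [SEAL] and Huang et al. (2023). He et al. (2026) attain $\chi_\alpha$ with a fixed detector by optimizing the law of the common randomness for the given model, so their key is not agnostic in the sense above. Token-level schemes go back to Aaronson (2022), Kirchenbauer et al. (2023) and Christ et al. (2023). Lattimore (2026) proves near-matching bounds for sequential agnostic schemes. Theorem 2.5 uses his instance of rare fair coins and extends its lower bound to entangled keys. All these works use classical keys, and we know of no earlier study of entangled keys in this problem.

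Entanglement can win with certainty some games that classical players cannot (Brassard et al., 2005). Cubitt et al. (2010) show that it can help in exact channel simulation. There the sender transmits a message and need not learn the receiver's output. Here no message is allowed, and the provider must know the text. Our covering condition is a form of antidistinguishability (Caves et al., 2002), which Perry et al. (2015) used for zero-error communication separations.

We borrow four techniques. The set behind our frame is a niveau set (Ruzsa, 1987; Kříž, 1987), in the finite-field form described by Green (2005). The second construction rests on the inequality of Haagerup (1979). The constant $64/(9\pi^2)$ is from the analysis of random states by Montanaro (2007). Inequality (5) is a standard step in noncommutative union bounds (Sen, 2012).

## 2 THEORETICAL RESULTS

From here on, a *watermark* is distortion-free for every $\rho$ and model-agnostic. It may use shared randomness and a shared finite-dimensional quantum state. Its *level* is its Type I error, and its *dimension* $D$ is that of the detector's quantum system. Classical keys are the case $D=1$. Appendix B gives the formal definition, and Appendix C the proofs.

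Call a watermark **$(k,\beta)$-reliable** if, for every $\rho$ and every $x$,

$$\mathbb P(X=x\text{ and }X\text{ is flagged})\ge(1-\beta)\min\{\rho(x),1/k\}. \tag{2}$$

Its Type II error is then at most $\chi_{1/k}(\rho)+\beta$ for every $\rho$. Moreover, each output of empirical entropy at least $\ln k$ is missed with conditional probability at most $\beta$. This is a per-output form of the guarantee in [SEAL, Theorem C.14].

**Zero Type II error.**

**Theorem 2.1.** *Let $2\le k\le m$ be integers.*

*(a) There is a $(k,0)$-reliable watermark of level at most*
$$\frac{44}{k}\big(\log_2(2k\log_2m)\big)^{7/2}.$$

*(b) For $0<\beta\le1/16$, there is a $(k,\beta)$-reliable watermark of level at most*
$$\frac{33}{k}\big(\log_2\log_2(1/\beta)\big)^{7/2}.$$

By (a), one agnostic watermark is as powerful, on every model, as the optimal level-$1/k$ watermark designed for that model. The price is a polylogarithmic factor in the level. For $\alpha\le1/8$ and $m\ge3$, solving for $k$ gives zero error at min-entropy

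$$\ln\frac1\alpha+\frac72\ln\ln\frac{\ln m}{\alpha}+O(1).$$

No watermark does this below $\ln(1/\alpha)$ (Remark B.3). By (b), the error $(1-\alpha)^k$ in (1) can be replaced by $2^{-2^{(\alpha k/33)^{2/7}}}$ whenever $\alpha k\ge374$.

**The number of tokens.** Doubling the leading term removes all dependence on $\beta$ and $m$.

**Theorem 2.2.** *Let $0<\alpha<1$ and $400\lceil1/\alpha\rceil^2\le k\le m$. For every $\beta>0$ there is a $(k,\beta)$-reliable watermark of level at most $\alpha$.*

Take $\Omega=\mathcal V^n$, and consider outputs of empirical entropy at least $h\le\ln|\mathcal V|$ per token. With no independence assumption,
$$n\ge\frac{2\ln(1/\alpha)+O(1)}{h}$$
tokens suffice for every $\beta>0$. The key grows as $\beta$ decreases, but the text does not.

**Keys of bounded dimension.** Let $\beta_D^*(\alpha,k)$ be the minimax Type II error over models with $\max_x\rho(x)\le1/k$, among watermarks of level at most $\alpha$ and dimension at most $D$.

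**Theorem 2.3.** *There are absolute constants $c,C>0$ with the following property. If $m\ge2k$ and $D\alpha\le1/8$, then*
$$\beta_D^*(\alpha,k)\ge\tfrac12\,2^{-8D\alpha k}.$$
*If also $\alpha k\ge CD$, then $\beta_D^*(\alpha,k)\le e^{-cD\alpha k}$.*

In this range, each qubit of key replaces one bit of text entropy, up to an additive constant overall.

**Limits for all entangled keys.** Following [SEAL, Definition C.5], let $\gamma^*(\alpha,m)$ be the infimum, over watermarks of level at most $\alpha$, of the largest excess of the Type II error over $\chi_\alpha(\rho)$.

**Theorem 2.4.** *If $k=1/\alpha$ is an integer and $m\ge k$, then*
$$(6-4\sqrt2)\Big((1-\alpha)^k-\frac{k^2}{m}\Big)\le\gamma^*(\alpha,m)\le1-\frac{64}{9\pi^2}+o(1),$$
*where $o(1)\to0$ as $\alpha\to0$, uniformly in $m$. The upper bound uses dimension $1/\alpha$.*

Call a watermark *sequential* if the provider emits each token having seen only the next-token distributions along the prefix emitted so far. It may keep classical and quantum memory.

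**Theorem 2.5.** *Let $\Omega=\{0,1\}^n$, $0<h\le1/3$ and $\alpha\le1/32$. Suppose a sequential watermark of level at most $\alpha$ has Type II error at most $1/2$ on every model with independent tokens and min-entropy at least $hn$. Then*
$$n\ge\frac1{9h^2}\ln\frac1{16\alpha}.$$

The tokens in Theorem 2.5 need not be identically distributed.

## 3 FROM CLASSICAL TO ENTANGLED KEYS

This section describes the construction behind Theorem 2.1.

### 3.1 Methods

#### 3.1.1 Rejection subspaces

An *arrangement* assigns a subspace $E_x\subseteq\mathbb C^D$ to each text $x$. It *covers* $U\subseteq\Omega$ if there are matrices $A_x\succeq0$, for $x\in U$, with
$$\operatorname{range}(A_x)\subseteq E_x,\qquad\sum_{x\in U}A_x=I.$$

Suppose the two parties share a maximally entangled state. The provider measures $(A_x^{\mathsf T})_{x\in U}$ and outputs the result $x$. The detector's state then lies in $E_x$, so testing for $E_x$ succeeds with certainty. An independent text $y$ passes with probability $\dim E_y/D$.

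For $D=1$, an arrangement is a rejection region, and it covers $U$ when it intersects $U$.

#### 3.1.2 A frame that tolerates erasures

A random rejection region fails when it misses $U$. Classically, surviving the failure of any $t$ regions requires a union of $t+1$ of them. The next lemma replaces the factor $t+1$ by $4$.

**Lemma 3.1.** *Let $t\ge4$ be an integer and $r=4t^2$. There are vectors $(v_z)_{z\in\mathbb F_2^r}$ in a space of dimension at least $2^r/4$ with the following property. For every $J\subseteq\mathbb F_2^r$ with $|J|\le t$, some set $Z$ disjoint from $J$ satisfies*
$$2\sum_{z\in Z}v_zv_z^*=I.$$

#### 3.1.3 Amplification

Given a random arrangement, draw independent copies $(E^z_x)_x$, one for each $z\in\mathbb F_2^r$, and define

$$E'_x=\sum_z\ \mathbb Cv_z\otimes E^z_x. \tag{3}$$

The provider knows which copies fail to cover $U$, and Lemma 3.1 lets it steer away from them. The detector tests the whole span (3), so it does not need to know which copy was used.

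### 3.2 Theoretical Guarantees

Fix $k$. A random arrangement has *type $(a,L)$* if $\mathbb E\dim E_x\le aD$ for every $x$, and each $k$-set is left uncovered with probability at most $2^{-L}$.

**Lemma 3.2.** *If a random arrangement has type $(a,L)$ with $L\ge128$, then (3) with $t=\lfloor\sqrt{L/8}\rfloor$ has type $(4a,\ L^{3/2}/\sqrt{32})$.*

Each round multiplies the level by four and raises $L/32$ to the power $3/2$. After $O(\log\log(k\log m))$ rounds, a union bound over all $k$-sets becomes possible, which gives zero error.

## 4 DISCUSSIONS

The two lower bounds of [SEAL] have different scope. The bound $\chi_\alpha$ holds for quantum keys as well. The agnostic bound (1) is a Bell inequality, and entangled keys violate it.

Two gaps remain open. We do not know whether zero error is possible at min-entropy $\ln(1/\alpha)+O(1)$, and we have not determined the constant in Theorem 2.4.

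**Limitations.** These are existence results. The provider needs the whole distribution $\rho$, and Theorem 2.5 shows that next-token access alone cannot give the same rates. Each output needs a fresh entangled state, which the detector must store and which a test may disturb. We assume noiseless devices and unedited text. Because of its constants, Theorem 2.1(b) overtakes (1) only at extremely small $\beta$. The gain in Theorem 2.4 occurs at constant error.

## REFERENCES

[SEAL] Anonymous. Watermarking using semantic-aware speculative sampling: from theory to practice. Manuscript under review.

S. Aaronson. Watermarking GPT outputs. Talk, 2022.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

G. Brassard, A. Broadbent and A. Tapp. Quantum pseudo-telepathy. *Found. Phys.*, 2005.

C. Caves, C. Fuchs and R. Schack. Conditions for compatibility of quantum-state assignments. *Phys. Rev. A*, 2002.

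M. Christ, S. Gunn and O. Zamir. Undetectable watermarks for language models. arXiv:2306.09194, 2023.

T. Cubitt, D. Leung, W. Matthews and A. Winter. Zero-error channel capacity and simulation assisted by non-local correlations. arXiv:1003.3195, 2010.

B. Green. Finite field models in additive combinatorics. *Surveys in Combinatorics*, 2005.

U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 1979.

H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao and Y. Bu. Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305, 2026.

B. Huang, H. Zhu, B. Zhu, K. Ramchandran, M. Jordan, J. Lee and J. Jiao. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.

J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein. A watermark for large language models. arXiv:2301.10226, 2023.

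I. Kříž. Large independent sets in shift-invariant graphs. *Graphs Combin.*, 1987.

T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.

A. Montanaro. On the distinguishability of random quantum states. *Commun. Math. Phys.*, 2007. arXiv:quant-ph/0607011.

C. Perry, R. Jain and J. Oppenheim. Communication tasks with infinite quantum-classical separation. *Phys. Rev. Lett.*, 2015.

I. Ruzsa. Essential components. *Proc. London Math. Soc.*, 1987.

P. Sen. Achieving the Han–Kobayashi inner bound for the quantum interference channel. *ISIT*, 2012.

## A NOTATIONS

The min-entropy of $\rho$ is $-\ln\max_x\rho(x)$, and the empirical entropy of $x$ is $-\ln\rho(x)$. A $k$-set is a subset of $\Omega$ of size $k$. A measurement is a finite family of positive semidefinite matrices summing to $I$. On $\mathbb C^D$ we write $\tau=\operatorname{tr}/D$. The maximally entangled vector $\Phi=D^{-1/2}\sum_ie_i\otimes e_i$ satisfies
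$$\langle\Phi,(A^{\mathsf T}\otimes P)\Phi\rangle=\tau(AP).$$
The Hamming weight of $\xi\in\mathbb F_2^r$ is $|\xi|$.

## B WATERMARKING WITH AN ENTANGLED KEY

**Definition B.1 (Watermark).** The following are fixed independently of the model:

- a shared random variable $S$;
- a bipartite density matrix $\psi_S$ on finite-dimensional spaces, whose detector part has dimension $D$;
- a test $0\preceq M_{S,y}\preceq I$ on the detector's part, for each $y\in\Omega$.

For each $\rho$, the provider has a measurement $(A^\rho_{S,x})_{x\in\Omega}$ on its own part, and outputs the result. We require
$$\mathbb E\operatorname{tr}[\psi_S(A^\rho_{S,x}\otimes I)]=\rho(x)\quad\text{for all }x.$$

Given $S$, let $\sigma$ be the detector's reduced state, and let $\sigma_x\succeq0$ be its unnormalized state when the output is $x$. Then $\sum_x\sigma_x=\sigma$, and $\sigma$ does not depend on $\rho$. Dropping the subscript $S$, the Type I and Type II errors are
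$$\max_y\mathbb E\operatorname{tr}(\sigma M_y)\qquad\text{and}\qquad1-\mathbb E\sum_x\operatorname{tr}(\sigma_xM_x).$$

**Remark B.2 (Classical keys).** If $D=1$, we can absorb the detector's coins into $S$, so that $M_y\in\{0,1\}$. Then $\{y:M_y=1\}$ is a random rejection region whose law does not depend on $\rho$. Conversely, any such region can serve as $S$. So $D=1$ is exactly [SEAL, Problem B.4].

**Remark B.3 (The model-aware bound persists).** Since $\sigma_x\preceq\sigma$ and $M_x\preceq I$, we have $\mathbb E\operatorname{tr}(\sigma_xM_x)\le\min\{\rho(x),\alpha\}$. Hence the Type II error is at least $\chi_\alpha(\rho)$ in every dimension.

All our constructions pass through the following reduction.

**Lemma B.4.** *Let $k\le m$, and let $(P_x)_{x\in\Omega}$ be random projectors on $\mathbb C^D$ with $\mathbb E\tau(P_x)\le\alpha$. Suppose that for each $k$-set $U$ there is a measurement $(A_x^U)_{x\in U}$, depending on the same randomness, with*
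$$\mathbb E\sum_{x\in U}\tau(A_x^UP_x)\ge1-\beta.$$
*Then there is a $(k,\beta)$-reliable watermark of level at most $\alpha$ and dimension $D$.*

*Proof.* The parties share $\Phi$, the given randomness, and an independent uniform permutation $\pi$ of $\Omega$. The detector tests $y$ with $P_{\pi y}$, so the level is at most $\alpha$.

Given $U$, the provider can measure $((A^{\pi U}_{\pi x})^{\mathsf T})_{x\in U}$. Conditionally on $\pi U$, the point $\pi x$ is uniform in $\pi U$. So each $x\in U$ occurs with probability exactly $1/k$, and occurs and passes its test with probability at least $(1-\beta)/k$.

For general $\rho$, put $\rho^-=\min\{\rho,1/k\}$. Since $m\ge k$, there is a probability vector $\rho'$ with $\rho^-\le\rho'\le1/k$. The extreme points of the set of probability vectors bounded by $1/k$ are the uniform laws on $k$-sets. Thus $\rho'$ is a mixture of these laws.

The provider privately draws $U$ from this mixture and measures as above, obtaining $X'\sim\rho'$. It outputs $X'$ with probability $\rho^-(X')/\rho'(X')$. Otherwise it outputs a fresh sample with law proportional to $\rho-\rho^-$. The output has law $\rho$, and the first branch alone gives (2). ∎

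## C PROOFS

### C.1 Proof of Theorem 2.1

**Proof of Lemma 3.1.** Let $N=\{\xi\in\mathbb F_2^r:|\xi|<(r-t)/2\}$. At most $t+1$ integers lie within $t/2$ of $r/2$. Each has $\mathrm{Bin}(r,1/2)$ probability at most $\sqrt{2/(\pi r)}$. By symmetry,
$$\frac{|N|}{2^r}\ge\frac12\Big(1-\frac{t+1}{t\sqrt{2\pi}}\Big)\ge\frac14\qquad(t\ge4).$$
Define $v_z=2^{-r/2}\big((-1)^{z\cdot\xi}\big)_{\xi\in N}\in\mathbb C^N$.

Given $J$, the space $J^\perp$ has dimension at least $r-t$. Take a basis in reduced row echelon form and let $u$ be the sum of its rows. Then $u\in J^\perp$ has a one in every pivot position, so $|u|\ge r-t$.

The set $Z=\{z:u\cdot z=1\}$ is disjoint from $J$. The $(\xi,\xi')$ entry of $2\sum_{z\in Z}v_zv_z^*$ is
$$2^{-r}\sum_z\big(1-(-1)^{u\cdot z}\big)(-1)^{z\cdot(\xi+\xi')}=\mathbb 1(\xi=\xi')-\mathbb 1(\xi+\xi'=u).$$
The last indicator vanishes, because $|\xi+\xi'|<r-t\le|u|$. ∎

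**Proof of Lemma 3.2.** Here $t\ge4$ and $r=4t^2\le L/2$. The new space has dimension $|N|D$, and
$$\mathbb E\dim E'_x\le2^raD\le4a|N|D.$$

Fix a $k$-set $U$, and let $J$ index the copies that do not cover it. Suppose $|J|\le t$. Take $Z$ from Lemma 3.1, and a covering measurement $(A_x^z)_{x\in U}$ for each $z\in Z$. The matrices
$$A'_x=2\sum_{z\in Z}v_zv_z^*\otimes A^z_x$$
are positive semidefinite, have range in $E'_x$, and sum to the identity. So $U$ is covered.

By independence of the copies and $t+1>\sqrt{L/8}$,
$$\mathbb P(|J|>t)\le(2^r2^{-L})^{t+1}\le2^{-(L/2)\sqrt{L/8}}=2^{-L^{3/2}/\sqrt{32}}.\qquad∎$$

**Proof of the theorem.** Start with $D=1$, setting $E_x=\mathbb C$ independently with probability $\min\{1,89/k\}$ and $E_x=\{0\}$ otherwise. A $k$-set is uncovered with probability at most $e^{-89}<2^{-128}$. After $j$ applications of Lemma 3.2, the type is
$$\Big(\frac{89\cdot4^j}{k},\ 32\cdot4^{(3/2)^j}\Big).$$

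Given $L\ge4$, take the least $j\ge0$ with $(3/2)^j\ge\frac12\log_2L$. The second coordinate is then at least $L$, and $(3/2)^j\le\frac34\log_2L$. Since $4\le(3/2)^{7/2}$ and $89(3/4)^{7/2}<33$, we obtain type

$$\Big(\frac{33(\log_2L)^{7/2}}{k},\ L\Big). \tag{4}$$

Let $P_x$ project onto $E_x$. A covering measurement has $\sum_x\tau(A_xP_x)=1$. For an uncovered set, use any measurement. Part (b) follows from (4) with $L=\log_2(1/\beta)$ and Lemma B.4.

For (a), take $L=2k\log_2m\ge4$. The probability that some $k$-set is uncovered is at most $m^k2^{-L}=m^{-k}\le1/4$. Condition on the event that all are covered. This multiplies each expected dimension by at most $4/3$, and Lemma B.4 applies with $\beta=0$. ∎

### C.2 Proof of Theorem 2.2

Let $d=\lceil1/\alpha\rceil\ge2$. Let $F$ be the free group on generators $g_{x,i}$, for $x\in\Omega$ and $1\le i\le d$. We say that $x$ *owns* the letters $g_{x,i}^{\pm1}$.

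For $f\in\mathbb C[F]$, let $\|f\|_2$ be the $\ell^2$ norm of its coefficients, and $\|f\|$ its norm as a convolution operator on $\ell^2(F)$. The completion in $\|\cdot\|$ is $C^*_r(F)$. Haagerup (1979, Lemma 1.4) proved that $\|f\|\le(\ell+1)\|f\|_2$ if $f$ is supported on reduced words of length exactly $\ell$. By Cauchy–Schwarz,
$$\|f\|\le(\ell+1)^{3/2}\|f\|_2$$
if all its words have length at most $\ell$.

**Step 1: an approximate right inverse.** Fix a $k$-set $U$. For $b=(b_x)_{x\in U}$, define the $d\times d$ matrix
$$(\mathcal Lb)_{ij}=\sum_{x\in U}g_{x,i}\,b_x\,g_{x,j}^{-1}.$$
View a matrix $f$ over $\mathbb C[F]$ as a function $f(i,w,j)$ of a row, a reduced word and a column, with $\ell^2$ norm $\|f\|_2$.

For a nonempty word $w$, let $U_w$ be the set of $x\in U$ owning neither its first nor its last letter. Then $|U_w|\ge k-2$. For $f$ supported on nonempty words, put
$$(\mathcal Kf)_x=\sum_{(i,w,j):\,x\in U_w}\frac{f(i,w,j)}{|U_w|}\;g_{x,i}^{-1}\,w\,g_{x,j}.$$
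Each word here is reduced as written and determines $(i,w,j)$. Hence $\|(\mathcal Kf)_x\|_2\le\|f\|_2/(k-2)$.

In $\mathcal L\mathcal Kf$, the index $(i,w,j,x,i',j')$ contributes $f(i,w,j)/|U_w|$ at the position
$$\big(i',\ g_{x,i'}g_{x,i}^{-1}\,w\,g_{x,j}g_{x,j'}^{-1},\ j'\big).$$
The terms with $(i',j')=(i,j)$ sum to $f$. Divide the others into three classes: only $i'\ne i$, only $j'\ne j$, or both.

In each class, deleting the trivial pair of letters, if there is one, leaves a nonempty reduced word. Within a class, the position determines the index. The three classes therefore have norms at most $\|f\|_2/\sqrt{k-2}$ times $\sqrt{d-1}$, $\sqrt{d-1}$ and $d-1$, respectively. As $k\ge400d^2$,
$$\|f-\mathcal L\mathcal Kf\|_2\le\frac{2d}{\sqrt{k-2}}\|f\|_2\le\frac19\|f\|_2.$$
The residual is supported on nonempty words, and the maximum word length grows by at most four.

**Step 2: an exact solution.** Let $\mathbf 1=(1)_{x\in U}$ and $f_0=kI-\mathcal L\mathbf 1$. Then $f_0$ is self-adjoint, is supported on words of length two, and has $\|f_0\|_2\le d\sqrt k$. Define
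$$f_{s+1}=f_s-\mathcal L\mathcal Kf_s,\qquad b=\sum_{s\ge0}\mathcal Kf_s.$$
The words of $(\mathcal Kf_s)_x$ have length at most $4s+4$. Since $(4s+5)^{3/2}\le12\cdot3^s$,
$$\sum_s\|(\mathcal Kf_s)_x\|\le\frac{d\sqrt k}{k-2}\sum_s(4s+5)^{3/2}9^{-s}\le\frac{18}{19}.$$
So the series converges in $C_r^*(F)$, with $\|b_x\|<1$.

The map $\mathcal L$ sends the partial sums to $f_0-f_s$, and $\|f_s\|_2\to0$. Hence $\mathcal Lb=f_0$. As $\mathcal L$ commutes with taking adjoints, we may replace each $b_x$ by its self-adjoint part. Then $1+b_x\succeq0$ and $\mathcal L(\mathbf 1+b)=kI$.

Let $V_x$ be the column $d^{-1/2}(g_{x,i})_{i\le d}$. It satisfies $V_x^*V_x=1$, and we have shown that
$$\frac dk\sum_{x\in U}V_x(1+b_x)V_x^*=I.$$

**Step 3: finite dimension.** Fix $\epsilon>0$. For a matrix over $\mathbb C[F]$, let $\tau$ be the average of the identity coefficients of its diagonal entries. Approximate $(1+b_x)^{1/2}$ in norm by $c_x\in\mathbb C[F]$, closely enough that
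$$T_x=\tfrac dkV_xc_xc_x^*V_x^*,\qquad T=\sum_{x\in U}T_x$$
satisfy $\tau((T-I)^2)\le\epsilon^2$. Do this for every $k$-set $U$.

Only finitely many nonidentity words occur in the matrices $(T-I)^2$. Free groups are residually finite, so some finite quotient maps none of these words to the identity. Pass to its regular representation. Now:

- $P_x=V_xV_x^*$ is a finite-dimensional projector with $\tau(P_x)=1/d\le\alpha$;
- $T_x\succeq0$ has range inside that of $P_x$;
- $\tau((T-I)^2)\le\epsilon^2$ still holds for every $U$.

By functional calculus, let $K=\max\{T,I\}^{-1/2}$ and $A_x=KT_xK$. Then $\sum_xA_x=\min\{T,I\}\preceq I$, and this sum has normalized trace at least $1-\epsilon$. Since $(I-P_x)T_x=0$,
$$\sum_x\tau\big(A_x(I-P_x)\big)\le\sum_x\tau\big((K-I)T_x(K-I)\big)=\tau\big((\sqrt T-I)_+^2\big)\le\epsilon^2.$$
Add $I-\sum_xA_x$ to any one outcome. The resulting measurement has $\sum_x\tau(A_xP_x)\ge1-\epsilon-\epsilon^2$. Choose $\epsilon+\epsilon^2\le\beta$ and apply Lemma B.4. ∎

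### C.3 Proof of Theorem 2.3

**Lower bound.** Given $S$, put $a_y=\operatorname{tr}(\sigma M_y)$ and $G=\{y:a_y>1/(2D)\}$. Markov's inequality gives $\mathbb E|G|\le2D\alpha m$.

Let $\rho$ be uniform on a $k$-set $U$, so that almost surely $\sigma_x=0$ for $x\notin U$. Put $B_x=\sigma^{-1/2}\sigma_x\sigma^{-1/2}$, inverting on the support of $\sigma$. Then $\sum_x\operatorname{tr}B_x\le D$, and
$$\sum_{x\in U}\operatorname{tr}(\sigma_xM_x)=\sum_{x\in U}\operatorname{tr}\big(B_x\,\sigma^{1/2}M_x\sigma^{1/2}\big)\le\sum_{x\in U}a_x\operatorname{tr}B_x.$$
If $U\cap G=\emptyset$, this is at most $1/2$.

Since $m\ge2k$, a uniformly random $k$-set avoids $G$ with probability at least $(1-2|G|/m)_+^k$. By Jensen's inequality, the Type II error averaged over $U$ is at least
$$\tfrac12(1-4D\alpha)^k\ge\tfrac12\,2^{-8D\alpha k}.$$
The last step uses $1-u\ge4^{-u}$ on $[0,1/2]$.

**Upper bound.** Independently for each $x$, let $E_x$ be a Haar-random line $\mathbb Cv_x$ with probability $D\alpha$, where $\|v_x\|=1$. Otherwise let $E_x=\{0\}$. The expected relative dimension is $\alpha$.

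Suppose $U$ receives $\nu\ge1$ lines and is not covered. Then $I/D$ lies outside the convex hull of the matrices $v_xv_x^*$. By separation, some nonzero traceless Hermitian $Y$ has $v_x^*Yv_x<0$ for all these lines. So they all miss $H_Y=\{v:v^*Yv>0\}$.

We claim that $H_Y$ has measure at least $1/36$. Write $v$ as a normalized complex Gaussian vector. The measure is then $\mathbb P(W>0)$ for $W=\sum_jy_j(\zeta_j-1)$, where the $y_j$ are the eigenvalues of $Y$ and the $\zeta_j$ are independent standard exponentials. We have $\mathbb EW=0$ and $\mathbb EW^4\le9(\mathbb EW^2)^2$. Hölder's inequality and Cauchy–Schwarz give
$$\tfrac19\mathbb EW^2\le(\mathbb E|W|)^2=4(\mathbb EW_+)^2\le4\,\mathbb EW^2\,\mathbb P(W>0),$$
which proves the claim.

We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension at most $\Delta$ and $\nu\ge\max\{\Delta,8/\varepsilon\}$ independent samples, the probability of missing some set of measure above $\varepsilon$ is at most
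$$2(2e\nu/\Delta)^\Delta\,2^{-\varepsilon\nu/2}.$$
The sets $H_Y$ are homogeneous half-spaces in $vv^*$, so we may take $\Delta=D^2$ and $\varepsilon=1/40$. The bound is at most $e^{-c_1\nu}$ once $\nu\ge C_1D^2$, for absolute constants $c_1,C_1$.

Finally, $\nu\ge D\alpha k/2$ except with probability $e^{-D\alpha k/8}$. If $\alpha k\ge CD$ with $C$ large, then $U$ is uncovered with probability at most $e^{-cD\alpha k}$. Apply Lemma B.4. ∎

### C.4 Proof of Theorem 2.4

**Lower bound.** We may assume that the tests are projectors $P_y$. To arrange this, pad all states with a zero block and replace each test $M$ by
$$\begin{pmatrix}M&\sqrt{M(I-M)}\\\sqrt{M(I-M)}&I-M\end{pmatrix}.$$

For projectors $Q_1,\dots,Q_s$ and a vector $v$,

$$\|v-(I-Q_s)\cdots(I-Q_1)v\|^2\le\sum_j\|Q_jv\|^2. \tag{5}$$

This follows by induction from the orthogonal decomposition $v-(I-Q)w=Qv+(I-Q)(v-w)$.

Let $B=(I-P_{y_1})\cdots(I-P_{y_k})$ and $\bar P=m^{-1}\sum_yP_y$. For independent uniform $y_i$, Jensen's inequality gives
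$$\mathbb E\operatorname{tr}(\sigma B)=\mathbb E\operatorname{tr}\big(\sigma(I-\bar P)^k\big)\ge(1-\alpha)^k.$$
From now on, draw the $y_i$ without replacement. This changes their law by at most $k^2/(2m)$ in total variation. Since $|\operatorname{tr}(\sigma B)|\le1$,

$$\mathbb E\operatorname{Re}\operatorname{tr}(\sigma B)\ge(1-\alpha)^k-k^2/m. \tag{6}$$

Let $\rho$ be uniform on $U=\{y_1,\dots,y_k\}$, so that $\chi_\alpha(\rho)=0$. For $x\in U$ put
$$e_x=\operatorname{tr}(\sigma_x(I-P_x)),\qquad f_x=\sum_{y\in U\setminus\{x\}}\operatorname{tr}(\sigma_xP_y).$$
Then $\bar\beta=\mathbb E\sum_xe_x$ is the average Type II error, and
$$\mathbb E\sum_xf_x\le k\alpha-(1-\bar\beta)=\bar\beta.$$

Write $B=B_1(I-P_x)B_2$, and split $f_x=f'_x+f''_x$ according to whether $y$ comes before or after $x$. Apply (5) to $v=\sigma_x^{1/2}$ in the Hilbert–Schmidt norm:
$$\begin{aligned}|\operatorname{tr}(\sigma_xB)|&\le\|(I-P_x)B_1^*v\|\,\|(I-P_x)B_2v\|\\&\le\big(\sqrt{e_x}+\sqrt{f'_x}\big)\big(\sqrt{e_x}+\sqrt{f''_x}\big)\le\big(\sqrt{e_x}+\sqrt{f_x/2}\big)^2.\end{aligned}$$
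Sum over $x$, take expectations and use Minkowski's inequality. The left side of (6) is then at most $(1+1/\sqrt2)^2\bar\beta$. The bound follows from $(1+1/\sqrt2)^{-2}=6-4\sqrt2$.

**Upper bound.** Take $D=k$ and $P_x=v_xv_x^*$, with independent Haar unit vectors $v_x$. For a $k$-set $U$, let $G=\sum_{x\in U}P_x$, which is almost surely invertible. The measurement $A_x=G^{-1/2}P_xG^{-1/2}$ satisfies
$$\sum_x\tau(A_xP_x)=\frac1k\sum_x\big(v_x^*G^{-1/2}v_x\big)^2\ge\tau(G^{1/2})^2.$$

The remaining calculation is that of Montanaro (2007, Theorem 4.5). The quantity $\tau(G^{1/2})$ is the mean singular value of the matrix with columns $v_x$. This matrix is obtained by normalizing the columns of a complex Gaussian matrix with entry variance $1/k$. Normalization changes it by $O(1)$ in expected Hilbert–Schmidt norm, and so changes the expected mean singular value by $O(k^{-1/2})$. By the quarter-circle law,
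$$\mathbb E\,\tau(G^{1/2})\to\frac1\pi\int_0^2s\sqrt{4-s^2}\,ds=\frac8{3\pi}.$$
Jensen's inequality and Lemma B.4 give Type II error at most $\chi_\alpha(\rho)+1-64/(9\pi^2)+o(1)$ for every $\rho$. ∎

### C.5 Proof of Theorem 2.5

Put $p=2h/\ln2<1$. Draw a model as follows. Independently at each position, the token is a fair coin with probability $p$, and is otherwise fixed to a uniformly chosen bit.

Condition on $S$. For a prefix $w$, let $\sigma_w$ be the detector's unnormalized state on the event that $w$ is emitted, averaged over the model. The next-token distribution is independent of everything the provider has seen. A fixed token must be emitted, since the watermark is distortion-free. The provider's operation, summed over its outcomes, leaves the detector's state unchanged. Therefore
$$\sigma_{wb}=\frac{1-p}2\sigma_w+p\,\omega_b,\qquad\omega_0,\omega_1\succeq0,\quad\omega_0+\omega_1=\sigma_w.$$
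Equivalently, $\sigma_{wb}=\frac12\sigma_w\pm\frac p2(\omega_0-\omega_1)$.

On Hermitian matrices supported on the range of $\sigma$, use the inner product
$$\langle A,B\rangle=\operatorname{tr}(\sigma^{-1/2}A\sigma^{-1/2}B).$$
It is nonnegative on pairs of positive semidefinite matrices, so $\|\omega_0-\omega_1\|\le\|\sigma_w\|$. The parallelogram law gives
$$\|\sigma_{w0}\|^2+\|\sigma_{w1}\|^2\le\frac{1+p^2}2\|\sigma_w\|^2.$$
Since $\|\sigma\|=1$, we get $\sum_{x\in\Omega}\|\sigma_x\|^2\le2^{-n}(1+p^2)^n$.

Next, $\operatorname{tr}(\sigma_xM_x)=\langle\sigma_x,\sigma^{1/2}M_x\sigma^{1/2}\rangle$ and $\|\sigma^{1/2}M_x\sigma^{1/2}\|^2\le\operatorname{tr}(\sigma M_x)$. By Cauchy–Schwarz over $x$ and $S$, the detection probability averaged over the model is at most
$$\sqrt{\alpha(1+p^2)^n}.$$

If $pn<1$, a model with a single fair coin has min-entropy at least $hn$. By Remark B.3 it is detected with probability at most $2\alpha<1/2$, contrary to the hypothesis. So $pn\ge1$.

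The median of $\mathrm{Bin}(n,p)$ is at least $\lfloor pn\rfloor\ge pn/2$. Hence the random model has min-entropy at least $hn$ with probability at least $1/2$, and the average detection probability is at least $1/4$. This gives $\alpha e^{np^2}\ge1/16$. The claim follows from $p^{-2}\ge1/(9h^2)$. ∎
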